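# Minimax Rates for Convex Non-Convex Deblurring of Piecewise Constant Images with Smooth Edges under Mild or Narrow Blur

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex non-convex (CNC) model of Lanza, Morigi, Selesnick and Sgallari subtracts a generalized Moreau envelope from the total variation (TV). Its cost stays convex even when the observation operator is ill-conditioned, and its advantage in deblurring has been observed experimentally. We determine its accuracy in the continuous white noise model, for piecewise constant images whose edges are separated closed $C^2$ curves and whose jumps are bounded below. For operators that smooth by $\beta\in(0,1/2)$ derivatives, we choose the envelope so that the model attains the minimax rate with no logarithmic loss, in data space and, after clipping, in image space. For Gaussian blur of width $a$ and noise level $\sigma$, with $\sigma^{4/3}\log(1/\sigma)\le a\le\sigma^{1/2}$, the model attains the minimax data-space rate $\sigma^{8/5}a^{-1/5}$ up to one logarithm. In the first case, and in the second when $a\asymp\sigma$, TV deblurring misses the data-space rate by a power of $\sigma$ for every regularization parameter.

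## 1 Introduction

An image $\bar x$ observed through a blur $A$ and Gaussian white noise $W$,
$$b=A\bar x+\sigma W,\tag{1}$$
is commonly restored by adding the isotropic total variation to a least-squares term [21]. This preserves edges but lowers their contrast [24]. Lanza, Morigi, Selesnick and Sgallari [19] proposed the model
$$x^*=\arg\min_x\mathcal J_B(x),\qquad \mathcal J_B(x):=\tfrac12\|Ax\|^2-\langle b,Ax\rangle+\lambda\big(\mathrm{TV}(x)-S_B(x)\big),\tag{2}$$
$$S_B(x):=\min_v\big\{\mathrm{TV}(v)+\tfrac12\|B(x-v)\|^2\big\}.\tag{3}$$
We omit the constant $\frac12\|b\|^2$, which is infinite for white noise. The regularizer is non-convex, but $\mathcal J_B$ is convex when $\lambda B^*B\preceq A^*A$. The choice $B=0$ gives the TV model.

The purpose of this non-separable construction is to carry the CNC strategy beyond denoising, to operators without a bounded inverse. The experiments in [19] show clear gains in deblurring. They leave open how large the gain can be, whether another method could do better, and how $B$ should depend on $A$. The last question is raised in the conclusion of [19].

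We answer these questions for periodic piecewise constant images with values in $[0,1]$, separated closed $C^2$ edges and jumps bounded below (Definition 1). The parameters depend on $\sigma$, on $A$ and on the constants of this class. We call $\mathbb E\|A(x^*-\bar x)\|^2$ the data-space risk and $\mathbb E\|x^*-\bar x\|^2$ the image-space risk.

- **Mild blur.** Let $A$ smooth by $\beta\in(0,1/2)$ derivatives. With a Gaussian filter as $B$, the data-space risk is $O(\sigma^{4(1+2\beta)/(3+4\beta)})$. After clipping to $[0,1]$, the image-space risk is $O(\sigma^{4/(3+4\beta)})$. No estimator improves either rate.
- **Narrow Gaussian blur.** Let the width satisfy $\sigma^{4/3}\log(1/\sigma)\le a\le\sigma^{1/2}$. With $B$ proportional to $A$, the data-space risk is $O(\sigma^{8/5}a^{-1/5}\log(1/\sigma))$, which is optimal up to the logarithm. For binary images, smoothing and thresholding $x^*$ gives the nearly optimal image-space risk $O((a\sigma^2)^{2/5}\sqrt{\log(1/\sigma)})$.
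- **The TV model is polynomially worse.** For every $\lambda$, its worst-case data-space risk is at least $\sigma^{8(1+2\beta)/(7+6\beta)+o(1)}$ under mild blur, and at least $\sigma^{6/5+o(1)}$ under Gaussian blur with $a\asymp\sigma$.

In the usual calibration, $N$ pixels with fixed noise variance and a blur a few pixels wide correspond to $a\asymp\sigma\asymp N^{-1/2}$. The data-space risks are then $O(N^{-7/10}\log N)$ for the CNC model and at least $N^{-3/5-o(1)}$ for the TV model.

The gap arises because removing the oscillations that noise creates along an edge requires a large $\lambda$. The TV model then loses contrast of order $\lambda$, and the envelope cancels this loss. The main step of the proof shows that the gradient of $S_B$ is close to a subgradient of TV whose dual field has enough slack, at every distance from the edges, to absorb the noise.

Section 2 reviews related work, and Section 3 fixes the setting and the operator $B$. Sections 4 and 5 analyze the regularizer and the noise. Section 6 proves the upper and minimax lower bounds, Section 7 treats the TV model, and Section 8 concludes.

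## 2 Related Models

Model (2) extends Selesnick's penalties [22, 23] and was developed further in [1]. Those papers and [19] study convexity and algorithms. We are not aware of earlier minimax results for CNC deblurring.

For TV denoising, nearly minimax bounds on balls of bounded variation are given in [17], and faster rates for axis-parallel rectangles in [8]. For inverse problems, the multiscale TV estimators of [12] are nearly minimax on balls of bounded variation, which do not encode smoothness of edges. Recovery of the shapes of a piecewise constant image at small noise is proved in [11] under a non-degeneracy condition.

Methods designed for smooth edges include the boundary estimators of [18], wedgelets [13], and support function estimators for blurred convex sets [16]. The closest result in spirit is that of Candès and Donoho [5], who obtain nearly minimax rates for the Radon transform with curvelets, on a larger image class. The threshold $\beta=1/2$ also appears in one-dimensional change-point deconvolution [15].

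We borrow several ideas. Estimates based on Bregman distances go back to [4], and the subgradient of minimal norm is central in [7]. Parabolic scaling of boxes comes from [5, 13], and the Haar estimates for BV functions are classical [10]. The competition between noise and the length of a curve is studied in [20]. Section 7 uses the variational approach to lower bounds of [9, 3].

## 3 Construction of the model

Images are functions on $\Omega=\mathbb R^2/\mathbb Z^2$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ or of the data space, $\mathrm{TV}(u)=|Du|(\Omega)$, and
$$\|u\|_s^2=\sum_{m\in\mathbb Z^2}(1+|m|^2)^s|\hat u(m)|^2 .$$
The Gaussian blur $G_a$ has symbol $e^{-2\pi^2a^2|m|^2}$. We put $\Lambda=\log(1/\sigma)$.

**Definition 1.** Fix $0<r\le1/32$ and $0<\Delta\le1$. The class $\mathcal C$ consists of the images $x:\Omega\to[0,1]$ that are locally constant outside a finite union $\Gamma$ of disjoint closed $C^2$ curves and jump by at least $\Delta$ across each curve. The periodic lift of $\Gamma$ must have reach at least $4r$: every point at distance less than $4r$ from it has a unique nearest point on it.

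The curvature $\kappa$ satisfies $|\kappa|\le1/(4r)$, and $\Gamma$ has length at most $1/(8r)$. Let $e$ be the unit tangent and $n$ the unit normal pointing to the higher value. Near $\Gamma$ we use arclength $s$ and signed distance $t$ as coordinates. The Jacobian is $J=1-t\kappa(s)$, and
$$\operatorname{div}(z^ee+z^nn)=J^{-1}\big(\partial_sz^e+\partial_t(Jz^n)\big).\tag{4}$$

We consider two assumptions on the blur.

**(P)** $0<\beta<1/2$, and $A$ maps $L^2(\Omega)$ linearly into a Hilbert space with $C_A^{-1}\|u\|_{-\beta}\le\|Au\|\le C_A\|u\|_{-\beta}$. We put $a=0$.

**(G)** $A=G_a$ with $\sigma^{4/3}\Lambda\le a\le\sigma^{1/2}$. We put $\beta=0$.

In (P), $A$ need not be a convolution. Constants $c,C>0$ depend only on $r,\Delta,\beta,C_A$, and $\sigma$ is always small enough in terms of these. The following notation treats both cases together.

| | (P) | (G) |
|---|---|---|
| $T$ | $I$ | $G_a$ |
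| $V(\delta)$ | $\delta^{2\beta}$ | $\min(1,\delta/a)$ |
| $k$ | $\sigma^{4/(3+4\beta)}$ | $(a\sigma^2)^{2/5}$ |
| $\rho=kV(k)$ | $\sigma^{4(1+2\beta)/(3+4\beta)}$ | $\sigma^{8/5}a^{-1/5}$ |
| $M$ | $1$ | $4\sqrt\Lambda$ |
| $d$ | $k$ | $Ma$ |

In both cases $\|Au\|\asymp\|Tu\|_{-\beta}$ and $\sigma^2=k^{3/2}V(k)$. In (G) we also have $a^2\le k\le a/M$.

Call a set *$\delta$-thin* if its intersection with every disc of radius $R\le1$ has area at most $CR\min(\delta,R)$. Horizontal strips of width $\delta$ are $\delta$-thin. So are bands $\{t_1\le t\le t_1+\delta\}$ inside $\{|t|\le r\}$, because the normal segments of $\Gamma$ are disjoint.

**Lemma 1.** *Let $0<\delta\le1$.*

*(a) If $\|f\|\le Z$ and $\|f(\cdot+y)-f\|^2\le Z^2|y|/\delta$ for all $y$, then $\|f\|_\beta\le C\delta^{-\beta}Z$. In particular, $\|f\|_\beta\le C\delta^{-\beta}\|f\|$ if $f=\sum c_Q1_Q$ with disjoint sets satisfying $\operatorname{Per}(Q)\le C|Q|/\delta$.*

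*(b) If $f$ vanishes outside a $\delta$-thin set $F$, then $\|f\|_{-\beta}^2\le C\delta^{2\beta}\|f\|^2$ and $\|G_\varepsilon f\|^2\le C\min(1,\delta/\varepsilon)\|f\|^2$ for $0<\varepsilon\le1$. Hence $\|Af\|^2\le CV(\delta)\|f\|^2$.*

*Proof.* The Sobolev estimates are trivial for $\beta=0$. For (a), split the integral in
$$\|f\|_\beta^2\asymp\|f\|^2+\int_{|y|<1}\|f(\cdot+y)-f\|^2|y|^{-2-2\beta}dy$$
at $|y|=\delta$ and use $\beta<1/2$. The special case follows from $|f(\cdot+y)-f|^2\le2\sum c_Q^2|1_Q(\cdot+y)-1_Q|$.

In (b), each quadratic form has a nonnegative convolution kernel $H$, so it is at most $\|H*1_F\|_\infty\|f\|^2$. The first kernel is bounded by $C|y|^{2\beta-2}$ and the second is Gaussian. Summing over dyadic annuli gives both bounds. □

We also use (a) together with $\|f(\cdot+y)-f\|^2\le2|y|\,\|f\|_\infty\mathrm{TV}(f)$.

The noise enters (2) through $\xi(u)=\sigma\langle W,Au\rangle$. On $BV(\Omega)$ we define it by the Haar series $\sum_\psi\langle u,\psi\rangle\xi(\psi)$. The coefficients of $u$ at level $i$ have $\ell^1$ norm at most $C\,\mathrm{TV}(u)$. By Lemma 1(b), almost surely $\max|\xi(\psi)|=O(\sqrt{(i+1)V(2^{-i})})$ at that level. Thus $\xi$ is linear, and it is continuous for $L^1$ convergence on bounded subsets of $BV$.

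**Proposition 1.** *Let $\lambda>0$, let $B=0$ or $B=\tau^{-1/2}G_\alpha$, and assume*
$$\lambda\|Bu\|^2\le\tfrac12\|Au\|^2\quad\text{for all }u.\tag{5}$$
*Then almost surely $\mathcal J_B$ is strictly convex on $BV(\Omega)$ and has a minimizer.*

*Proof.* The minimum in (3) is attained by compactness. As in [19], $\frac12\|Bx\|^2-S_B(x)$ is a supremum of continuous affine functions. Since $A$ is injective, (5) gives strict convexity, as well as lower semicontinuity on bounded subsets of $BV$.

By compactness and injectivity, for each $\epsilon>0$ there is a random $C_\epsilon$ with $|\xi(u)|\le\epsilon\,\mathrm{TV}(u)+C_\epsilon\|Au\|$. Since also $\lambda S_B(x)\le\frac14\|Ax\|^2$, the cost is coercive on $BV$. □

### 3.1 Setting the operator $B$

We take
$$\lambda=C_0\sqrt M\,V(k),\qquad B=\tau^{-1/2}G_\alpha,\qquad(\tau,\alpha)=\begin{cases}(\tau_0,\;C_1k)&\text{in (P)},\\ (2\lambda,\;a)&\text{in (G)}.\end{cases}\tag{6}$$
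The constant $\tau_0$ is given by Lemma 3, and $C_0\ge1$ is fixed after Proposition 3. In (G), condition (5) holds with equality, and $\tau\le\tau_0$ for small $\sigma$. In (P) we have $\|G_\alpha u\|^2\le C\alpha^{-2\beta}\|Au\|^2$, so (5) holds once $C_1$ is large in terms of $C_0$.

The choice in (G) is the first strategy of [19]. In (P), $B$ is not proportional to $A$. For a convolution, the ratio of the symbols of $\lambda B^*B$ and $A^*A$ is small at low frequencies and of order one near $|m|=1/k$. At low frequencies this resembles the dc-notch filter that [19] selected empirically.

## 4 Properties of the regularizer

We first replace $\bar x$ by an image with slightly smoother edges.

**Lemma 2.** *For $\bar x\in\mathcal C$ there is an image $x'$ satisfying Definition 1 with a smaller constant $r'=r'(r)$, whose edges satisfy $|\kappa'|\le Ck^{-1/2}$, and such that*
$$\|x'-\bar x\|^2\le Ck,\qquad\|A(x'-\bar x)\|^2\le C\rho .$$

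*Proof.* Convolve the arclength parametrizations with an even mollifier of width $\sqrt k$. Positions change by $O(k)$ and tangents by $O(\sqrt k)$. Second derivatives stay bounded, and third derivatives are $O(k^{-1/2})$.

By [14, Theorem 4.18], the reach is at least $R$ if the distance from any point $y'$ of the curves to the tangent at any other point $y$ is at most $|y-y'|^2/(2R)$. For points joined by an arc of length at most $r$, this follows with $R=R(r)$ from the curvature bound. It holds for the other pairs because they stay at distance at least $cr$.

Move the edges of $\bar x$ to the new curves. The image changes only in the band $\{|t|\le Ck\}$, so Lemma 1(b) applies. □

Until the end of the proof of Theorem 1, the symbols $\Gamma,r,s,t$ refer to $x'$.

Let $\mathcal K=\{-\operatorname{div}z\in L^2:|z|\le1\}$. We use three standard facts [2, 6].

- $\partial\mathrm{TV}(u)=\{q\in\mathcal K:\langle q,u\rangle=\mathrm{TV}(u)\}$.
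- A bounded field with divergence in $L^2$ has a normal trace on each $C^1$ curve, the same from both sides, and the Gauss–Green formula holds.
- The proximity operator of TV preserves order and commutes with adding constants, so it is nonexpansive in $L^\infty$.

**Lemma 3.** *Let $\tau_0=\Delta r/8$. There is $p\in\partial\mathrm{TV}(x')$ with $\|p\|_\infty+\mathrm{TV}(p)\le C$ and*
$$\mathrm{TV}(x'-\tau p)=\mathrm{TV}(x')-\tau\|p\|^2,\qquad0\le\tau\le\tau_0.\tag{7}$$
*Every $q\in\partial\mathrm{TV}(x')$ satisfies*
$$\|q-p\|^2\le\|q\|^2-\|p\|^2.\tag{8}$$

*Proof.* The function $p_0=-\operatorname{div}\big((1-|t|/r)_+n\big)$ belongs to $\partial\mathrm{TV}(x')$, and $\|p_0\|_\infty\le2/r$. Thus $x'=\operatorname{prox}_{\tau_0\mathrm{TV}}(x'+\tau_0p_0)$, and $v=\operatorname{prox}_{\tau_0\mathrm{TV}}(x')$ satisfies $\|v-x'\|_\infty\le\Delta/4$. Put $p=(x'-v)/\tau_0\in\partial\mathrm{TV}(v)$. The bounds on $p$ follow, since $\mathrm{TV}(v)\le\mathrm{TV}(x')$.

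On $\Gamma$, the jump of $v$ is at least half that of $x'$. Hence $\mathrm{TV}(v)=\mathrm{TV}(v-x'/2)+\mathrm{TV}(x'/2)$. As $\langle p,\cdot\rangle\le\mathrm{TV}$ with equality at $v$, equality also holds at $x'$. It therefore holds on the segment from $x'$ to $v$, which is (7).

Finally, $\langle q,v\rangle\le\mathrm{TV}(v)$ gives $\langle q,p\rangle\ge\|p\|^2$, which is (8). □

The dual field of $p$ may have modulus one far from the edges, and then it leaves no room for noise. The next lemma cuts this field along $\Gamma$, pushes the two sides apart, and fills the gap with an explicit field.

**Lemma 4.** *There is a constant $\delta_*>0$ such that for $0<\delta\le\delta_*$ there is $q_\delta=-\operatorname{div}z_\delta\in\partial\mathrm{TV}(x')$ with the following properties.*

1. *On $\{|t|\le4\delta\}$ we have $z_\delta=\vartheta n$ with $0\le\vartheta\le1$, and $\vartheta=1$ on $\{|t|\le\delta\}$.*
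2. *$|z_\delta|\le1-\delta$ outside $\{|t|\le2\delta\}$.*
3. *$\|q_\delta\|^2\le\|p\|^2+C\delta$ and $\|q_\delta-p\|_\beta\le C\sqrt\delta\,\min(\delta,\sqrt k)^{-\beta}$.*

*Proof.* Write $p=-\operatorname{div}z$ with $|z|\le1$. Since $\langle p,x'\rangle=\mathrm{TV}(x')$, the normal trace of $z$ on $\Gamma$ equals one.

Let $\phi$ be odd and map $[4\delta,r]$ affinely and increasingly onto $[0,r]$, and put $\Psi(s,t)=(s,\phi(t))$. Define $\tilde z=n/J$ for $|t|\le4\delta$, let $\tilde z=z$ outside $\{|t|<r\}$, and in between set
$$\tilde z^e=\phi'\,z^e\circ\Psi,\qquad J\tilde z^n=(Jz^n)\circ\Psi .$$
The normal traces match at $|t|=4\delta$ and at $|t|=r$. By (4), $\operatorname{div}\tilde z=0$ for $|t|<4\delta$, and
$$-\operatorname{div}\tilde z=\phi'\,\frac{J\circ\Psi}{J}\;p\circ\Psi\qquad\text{for }4\delta<|t|<r.\tag{9}$$
Both $\phi'$ and $(J\circ\Psi)/J$ equal $1+O(\delta)$. Hence $|\tilde z|\le1+C'\delta$ and $\|\operatorname{div}\tilde z\|^2\le(1+C\delta)\|p\|^2$.

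Put $z_\delta=g\tilde z$, where $g=J$ for $|t|\le\delta$, $g=1-(C'+1)\delta$ outside $\{|t|<2\delta\}$, and $g$ is affine in $t$ on the two remaining bands. On these bands $g\le J$, because both functions are affine in $t$ and the inequality holds at the ends. Properties 1 and 2 follow. For $|t|<4\delta$ the function $q_\delta=-\partial_tg/J$ is bounded, which proves the first bound in property 3.

By (8), $\|q_\delta-p\|^2\le C\delta$. The factor multiplying $p\circ\Psi$ in (9) is bounded and has Lipschitz constant at most $C(1+\delta/\sqrt k)$. On $\{|t|<4\delta\}$, the function $q_\delta$ is piecewise Lipschitz with constant $C/\sqrt k$. Therefore $\|q_\delta\|_\infty\le C$ and $\mathrm{TV}(q_\delta)\le C(1+\delta/\sqrt k)$. Apply Lemma 1(a) to $q_\delta-p$, with $Z=C\sqrt\delta$ and scale $\min(\delta,\sqrt k)$. □

We now average these fields over scales. Let $\delta_j=2^jd$ for $0\le j\le\bar\jmath$, where $\bar\jmath$ is the largest index with $\delta_j\le\delta_*$. Put $\mu=(5-6\beta)/8$, so that
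$$\frac{1-\beta}2<\mu<\frac34-\beta.\tag{10}$$
Let the weights $\theta_j$ be proportional to $2^{-\mu j}$ with sum one, and define
$$z=\sum_j\theta_jz_{\delta_j},\qquad q=-\operatorname{div}z,\qquad\mathcal D(x)=(1+k)\mathrm{TV}(x)-\langle q,Tx\rangle.$$
Since $\mathrm{TV}(Tx)\le\mathrm{TV}(x)$, we have $\mathcal D(x)\ge k\,\mathrm{TV}(x)$.

**Proposition 2.** *Under (6), $\mathcal D(x')\le Ck$ and $\|q\|_\beta\le C$. Moreover, there is $\tilde w$ with $\|\tilde w-q\|_\beta\le Cd^{1/2-\beta}$ such that, for all $h$,*
$$S_B(x'+h)\le S_B(x')+\langle\tilde w,Th\rangle+\tfrac12\|Bh\|^2.\tag{11}$$

*Proof.* In (P) we have $\min(\delta_j,\sqrt k)\ge2^{j/2}k$. So in both cases Lemma 4 gives $\|q_{\delta_j}-p\|_\beta\le C2^{j(1-\beta)/2}d^{1/2-\beta}$. By (10),
$$\|q-p\|_\beta\le Cd^{1/2-\beta}.\tag{12}$$
Lemma 1(a) gives $\|p\|_\beta\le C$, and hence $\|q\|_\beta\le C$.

In (P), $\mathcal D(x')=k\,\mathrm{TV}(x')$. In (G), $z=n$ within distance $Ma$ of $\Gamma$, and there $1-n(y)\cdot n(y')\le C|y-y'|^2$. Thus
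$$\mathrm{TV}(x')-\langle q,G_ax'\rangle\le\int_\Gamma(1-n\cdot G_az)\le C(a^2+e^{-M^2/2})\le Ca^2.\tag{13}$$
As $a^2\le k$, we get $\mathcal D(x')\le Ck$. The bound (13) also holds for $q_d$.

Let $v$ attain the minimum in (3) at $x'$, and put $w=G_\alpha(x'-v)/\tau$. Using the same $v$ at $x'+h$ gives (11), with $\tilde w=G_\alpha w$ in (P) and $\tilde w=w$ in (G). For every $q'\in\mathcal K$,
$$S_B(x')\ge\langle q',G_\alpha v\rangle+\tfrac\tau2\|w\|^2=\langle q',G_\alpha x'\rangle-\tfrac\tau2\|q'\|^2+\tfrac\tau2\|w-q'\|^2 .$$
The competitor $x'-\tau p$ and (7) give $S_B(x')\le\mathrm{TV}(x')-\frac\tau2\|p\|^2$. Hence
$$\|w-q'\|^2\le\|q'\|^2-\|p\|^2+\frac2\tau\big(\mathrm{TV}(x')-\langle q',G_\alpha x'\rangle\big).\tag{14}$$

In (G), take $q'=q_d$. Since $a^2/\tau\le a^3/k\le a$, the right side is at most $Cd$. Together with (8) and (12), this proves the claim.

In (P), take $q'=p$. The right side is at most $C\|p\|_\infty\|x'-G_\alpha x'\|_{L^1}\le Ck$. Therefore $\|G_\alpha(w-p)\|_\beta\le Ck^{1/2-\beta}$. Since $p$ is bounded and of bounded variation, $\|G_\alpha p-p\|^2\le Ck$, and Lemma 1(a) gives $\|G_\alpha p-p\|_\beta\le Ck^{1/2-\beta}$. Now apply (12). □

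## 5 Analysis of the noise

The noise splits into a part absorbed by $\mathcal D$ and a part of the size of the target risk.

**Proposition 3.** *Almost surely $\xi=\xi_1+\xi_2$, where $\xi_1,\xi_2$ are linear and, for all $x\in BV(\Omega)$,*
$$|\xi_1(x)|\le C_2\sqrt M\,V(k)\,\mathcal D(x),\qquad|\xi_2(x)|\le Z\|Ax\|,\qquad\mathbb EZ^2\le CM^2\rho .$$
*The constant $C_2$ does not depend on $C_0$ or $C_1$.*

*Proof.* We use the bound $\mathbb E(|g|-u)_+^2\le e^{-u^2/2}$ for a standard normal $g$ and $u\ge0$.

*High frequencies.* In (P), put $\zeta=\xi$. In (G), put $\zeta(u)=\sigma\langle\Pi W,u\rangle$, where $\Pi$ keeps the frequencies with $2\pi|m|\le M/a$. Clip each remaining real Fourier coefficient of $W$ to $[-|m|,|m|]$. The excess has expected squared norm at most $C$, and its contribution goes into $\xi_2$. By the Cauchy–Schwarz and Sobolev inequalities, the clipped part contributes at most
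$$C\sigma a^{-2}e^{-M^2/4}\,\mathrm{TV}(x)\le C\sigma^{7/3}\mathrm{TV}(x)\le V(k)\mathcal D(x).$$

It remains to split $\zeta(u)$ with $u=Tx$. In (G), $\|\Pi f\|\le C\|G_{a/M}f\|$. So in both cases Lemma 1(b) gives
$$\mathbb E\,\zeta(f)^2\le C\sigma^2V(M\delta)\|f\|^2\quad\text{if $f$ vanishes outside a $\delta$-thin set.}\tag{15}$$
It suffices to treat a countable dense set of smooth $x$. The estimates then extend to $BV$ by approximation in $L^2$ with convergent total variation. Put
$$\mathcal E(u)=(1+k)|\nabla u|-z\cdot\nabla u\ge0,$$
so that $\int_\Omega\mathcal E(Tx)\le\mathcal D(x)$.

*Boxes.* A box of size $\delta$ is a rectangle in the coordinates $(s,t)$ of length $\asymp\sqrt\delta$ and thickness $\asymp\delta$. We use the following families, each with a weight $\theta$.

- The core $\{|t|\le2d\}$ is cut into $O(dk^{-3/2})$ boxes of size $k$, with $\theta=\theta_0$.
- Each zone $\{2\delta_j<|t|\le4\delta_j\}$ is cut into $O(\delta_j^{-1/2})$ boxes of size $\delta_j$, with $\theta=\theta_j$.
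- The rest of $\Omega$ is covered by $O(1)$ disjoint squares of side $\asymp1$ that avoid $\{|t|\le2\delta_{\bar\jmath}\}$. They count as boxes of size $\delta_{\bar\jmath}\asymp1$, with $\theta=\theta_{\bar\jmath}$ and $e$ horizontal.

Every point lies in at most two boxes. For a unit vector $\nu$ and $0\le\vartheta\le1$,
$$1-\vartheta\,n\cdot\nu\ge\max\big(1-\vartheta,\tfrac12(e\cdot\nu)^2\big).$$
Properties 1 and 2 of Lemma 4 therefore give, on each box of size $\delta$ and weight $\theta$,
$$\sqrt\delta\,|\partial_eu|+\delta|\nabla u|\le C\theta^{-1}\mathcal E(u).\tag{16}$$

*Thresholding.* Subdivide each box $Q$ dyadically. Take the Haar basis of $L^2(Q)$: one constant and, for each cell of generation $i\ge0$, three orthonormal mean-zero functions that are constant on its four children. The Poincaré inequality on each cell and (16) give
$$\sum_{\psi\text{ of generation }i}|\langle u,\psi\rangle|\le C\delta^{-3/4}\theta^{-1}\int_Q\mathcal E(u).\tag{17}$$
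Let $\chi=1$ for the first two types of box, and let $\chi$ be the indicator of the rest of $\Omega$ for the squares. Then $\zeta(u)=\sum_Q\sum_\psi\zeta(\chi\psi)\langle u,\psi\rangle$.

By (15), a coefficient $\zeta(\chi\psi)$ of generation $i$ has variance at most $s_i^2=C\sigma^2V(M2^{-i}\delta)$. Clip it at $\pm2s_i\sqrt{i+1}$. The clipped parts go into $\xi_1$. The excesses and the coefficients of the constants go into $\xi_2$.

*The clipped part.* By (17), a box contributes at most
$$C\sigma\,\omega(\delta)\,\delta^{-3/4}\theta^{-1}\int_Q\mathcal E(u),\qquad\omega(\delta)=\sum_{i\ge0}\sqrt{(i+1)V(M2^{-i}\delta)} .$$
In (P), $\omega(\delta)\le C\delta^\beta$. By (10), the factor before the integral is at most $C\sigma k^{\beta-3/4}=CV(k)$.

In (G), put $\varepsilon=a/M\ge k$. On the core, $\omega(k)\le C\sqrt{k/\varepsilon}$, so the factor is at most $C\sigma\varepsilon^{-1/2}k^{-1/4}=C\sqrt M\,V(k)$. Elsewhere, $\omega(\delta)\le C(\delta/\varepsilon)^{1/8}$ and $\theta^{-1}\le C(\delta/\varepsilon)^{5/8}$, which gives the smaller bound $C\sigma\varepsilon^{-3/4}$. Summing over boxes proves the estimate for $\xi_1$.

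*The excess.* Consider a family of $N$ boxes of size $\delta$. Generation $i$ contributes $\langle f_i,u\rangle$, where $f_0$ includes the constants, and
$$\mathbb E\|f_i\|^2\le CN(4/e^2)^is_i^2 .$$
The function $f_i$ is constant on cells of thickness $\asymp2^{-i}\delta$. Lemma 1(a) and Minkowski's inequality give
$$\mathbb E\Big\|\sum_if_i\Big\|_\beta^2\le CN\sigma^2V(M\delta)\delta^{-2\beta}.$$
For the core this is at most $CM^2\sigma^2k^{-1/2}=CM^2\rho$. For a family of size $\delta_j$ it is at most $C\sigma^2\delta_j^{-1/2}\le C2^{-j/2}\rho$. The sum $f$ over all families thus satisfies $\mathbb E\|f\|_\beta^2\le CM^2\rho$. Finally, $|\langle f,Tx\rangle|\le C\|f\|_\beta\|Ax\|$. □

We fix $C_0=\max(1,2C_2)$ in (6).

## 6 Minimax optimality

**Theorem 1.** *Assume (P) or (G), and choose $\lambda$ and $B$ by (6). For small $\sigma$, the minimizer $x^*$ of the convex cost (2) satisfies*
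$$\sup_{\bar x\in\mathcal C}\mathbb E\|A(x^*-\bar x)\|^2\le CM^2\rho .$$
*In case (P), its clipping $x^*_c$ to $[0,1]$ also satisfies $\sup_{\bar x\in\mathcal C}\mathbb E\|x^*_c-\bar x\|^2\le Ck$.*

*Proof.* Put $h=x^*-x'$. The inequality $\mathcal J_B(x^*)\le\mathcal J_B(x')$, with (11) and (5), gives
$$\tfrac14\|Ah\|^2+\lambda\big(\mathrm{TV}(x^*)-\mathrm{TV}(x')-\langle\tilde w,Th\rangle\big)\le\xi(h)+\|A(\bar x-x')\|\,\|Ah\|.$$
Replacing $\tilde w$ by $q$ costs at most $C\lambda d^{1/2-\beta}\|Ah\|\le CM\sqrt\rho\,\|Ah\|$. Next,
$$\mathrm{TV}(x^*)-\mathrm{TV}(x')-\langle q,Th\rangle=\mathcal D(x^*)-\mathcal D(x')-k\big(\mathrm{TV}(x^*)-\mathrm{TV}(x')\big),$$
and
$$\mathrm{TV}(x^*)-\mathrm{TV}(x')\le\mathcal D(x^*)+\langle q,Th\rangle\le\mathcal D(x^*)+C\|Ah\|.$$
Proposition 3 gives $\xi(h)\le\frac\lambda2\big(\mathcal D(x^*)+\mathcal D(x')\big)+Z\|Ah\|$. Using Lemma 2, $k\le1/4$ and $\lambda k\le C\sqrt M\rho$, we obtain
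$$\tfrac14\|Ah\|^2+\tfrac\lambda4\mathcal D(x^*)\le(Z+CM\sqrt\rho)\|Ah\|+\tfrac32\lambda\mathcal D(x').$$
Since $\mathcal D(x')\le Ck$, it follows that
$$\mathbb E\|Ah\|^2+\lambda\,\mathbb E\mathcal D(x^*)\le CM^2\rho.\tag{18}$$
With Lemma 2, this proves the first claim.

In (P), (18) and $\mathcal D\ge k\,\mathrm{TV}$ give $\mathbb E\,\mathrm{TV}(h)\le C$. Pointwise,
$$|x_c^*-x'|^2\le\min(1,|h|)^2\le2|G_kh|^2+2|h-G_kh|.$$
Hence $\|x_c^*-x'\|^2\le Ck^{-2\beta}\|Ah\|^2+Ck\,\mathrm{TV}(h)$, whose expectation is at most $Ck$. Lemma 2 completes the proof. □

Under Gaussian blur, the solution locates the edges of a binary image on a scale finer than the blur.

**Corollary 1.** *Assume (G) and (6), and let $\tilde x$ be the indicator of $\{G_aAx^*>1/2\}$. For every $\{0,1\}$-valued $\bar x\in\mathcal C$,*
$$\mathbb E\|\tilde x-\bar x\|^2\le C\sqrt\Lambda\,(a\sigma^2)^{2/5}.$$

*Proof.* Put $R=\|A(x^*-\bar x)\|$ and $g=G_aA(x^*-\bar x)$, so that $\|g\|+a\|\nabla g\|\le CR$. A point at distance $|t|$ from the edges lies at depth $\min(|t|,r)$ in a disc of radius $r$ on which $\bar x$ is constant. Comparison with a half-plane shows that the kernel of $G_a^2$ centered at this point gives the disc mass at least $\frac12+c\min(1,|t|/a)-Ca$. Every misclassified point therefore satisfies
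$$|g|\ge c\min(1,|t|/a)-Ca.$$

The misclassified points with $|t|\ge a$ have area at most $CR^2$. The others satisfy $|t|\le Ca(a+g^*(s))$, where $g^*(s)=\max_{|t|\le a}|g(s,t)|$. The one-dimensional Sobolev inequality gives $\int g^*(s)^2ds\le CR^2/a$. The total area is thus at most $C(R^2+a^2+\sqrt a\,R)$. By Theorem 1 and $a^2\le k\le a/M$, its expectation is at most $CMk$. □

The lower bounds use the stripe $x_0=1_{\{0<y_2<1/2\}}\in\mathcal C$, for which $\mathrm{TV}(x_0)=2$. Fix a nonzero smooth $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$. Attach to the lower edge the $N\asymp1/\ell$ bumps
$$F_i=\{-\delta\,\varphi(y_1/\ell-C_3i)<y_2\le0\},\qquad 0\le i<N=\lfloor 1/(C_3\ell)\rfloor,$$
where $C_3$ is a large constant.

**Lemma 5.** *Let $\delta\le\ell\le c$, and in (G) let $\delta\le a\le\ell$. Then*
$$\Big\|A\sum_ic_i1_{F_i}\Big\|^2\asymp\ell\,\delta V(\delta)\sum_ic_i^2.\tag{19}$$
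*With probability at least $0.8$, some sum $g$ of distinct functions $1_{F_i}$ satisfies*
$$\xi(g)\ge c\sigma\sqrt{\delta V(\delta)/\ell},\qquad\|Ag\|^2\le C\delta V(\delta),\qquad\mathrm{TV}(x_0+g)\le2+C\delta^2/\ell^2.\tag{20}$$

*Proof.* Put $f=\sum c_i1_{F_i}$. The upper bound in (19) is Lemma 1(b). In (P), the lower bound follows from $\|f\|^2\le\|f\|_\beta\|f\|_{-\beta}$ and Lemma 1(a). In (G), the Gram matrix of the $A1_{F_i}$ has diagonal entries $\asymp\ell\delta^2/a$. An entry at cyclic distance $j\ge1$ is smaller by a factor $Ce^{-cC_3^2j^2}$, so the matrix is diagonally dominant.

Each $\xi(1_{F_i})$ has standard deviation $\asymp s:=\sigma\sqrt{\ell\delta V(\delta)}$. By Markov's inequality, with probability at least $0.9$, half of them exceed $cs$ in modulus. By (19), with probability at least $0.9$ their sum has modulus at most $Cs\sqrt N$. On both events the positive ones add up to at least $cNs$, and we let $g$ be the sum of the corresponding bumps. The last bound in (20) follows from $\sqrt{1+u^2}\le1+u^2/2$. □

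**Theorem 2.** *Assume (P) or (G). For small $\sigma$, every estimator $\hat x$ satisfies*
$$\sup_{\bar x\in\mathcal C}\mathbb E\|A(\hat x-\bar x)\|^2\ge c\rho,\qquad\sup_{\bar x\in\mathcal C}\mathbb E\|\hat x-\bar x\|^2\ge ck,$$
*even if the suprema are restricted to binary images.*

*Proof.* Take $\ell=\sqrt k$ and $\delta=ck$, with $c$ so small that all images $x_0+\sum\omega_i1_{F_i}$, $\omega\in\{0,1\}^N$, lie in $\mathcal C$. By (19), changing one $\omega_i$ gives Kullback–Leibler divergence at most $C$. Assouad's lemma [25, Theorem 2.12] then states that every estimator of $\omega$ has worst-case expected Hamming error at least $cN$.

Two images at Hamming distance $H$ have squared distance at least $c\sigma^2H$ in data space and at least $ck^{3/2}H$ in image space. Round $\hat x$ to the nearest image of the family and use $N\asymp k^{-1/2}$. □

## 7 Comparison with the TV model

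**Theorem 3.** *Assume (P), or (G) with $a/\sigma$ fixed. Put $\rho_{\rm TV}=\sigma^{8(1+2\beta)/(7+6\beta)}$ in the first case and $\rho_{\rm TV}=\sigma^{6/5}$ in the second. Let $\bar x=x_0$, and let $x_\lambda$ minimize (2) with $B=0$. For every $\epsilon>0$ and all sufficiently small $\sigma$,*
$$\inf_{\lambda>0}\mathbb E\|A(x_\lambda-x_0)\|^2\ge\sigma^\epsilon\rho_{\rm TV}.$$

In both cases $\rho_{\rm TV}/\rho$ grows like a positive power of $1/\sigma$.

*Proof.* Constants may now depend on $\epsilon$ and $a/\sigma$. Let $K(R)=R^{4\beta/(1+2\beta)}$ in (P) and $K(R)=R/\sqrt a$ in (G). Define $R_1$ by $\sigma^4K(R_1)^2=R_1^7$, so that $R_1^2\asymp\rho_{\rm TV}$. Put $R=\sigma^{\epsilon/3}R_1$. We may assume $\epsilon$ is small, so that $\sigma^{9/10}\le R\le\sigma^{1/2}$.

Fix $\lambda$ and put $h=x_\lambda-x_0$. We show that $\|Ah\|\le R$ is impossible on an event of probability at least $1/2$. Lemma 5 is used at most once for each $\lambda$, and all other bounds on the noise hold with probability tending to one. We write $X\lessapprox Y$ for $X\le\Lambda^CY$, and call terms of order $\sigma^{10}(1+\mathrm{TV}(h))$ negligible.

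Assume $\|Ah\|\le R$. Optimality gives, for all $x$,
$$\xi(x-x_\lambda)\le R\|A(x-x_\lambda)\|+\lambda\big(\mathrm{TV}(x)-\mathrm{TV}(x_\lambda)\big).\tag{21}$$
Moreover, $x_\lambda$ maximizes
$$\Phi(x)=\xi(x-x_0)-\lambda(\mathrm{TV}(x)-2)-\tfrac12\|A(x-x_0)\|^2 .$$

*Step 1: a lower bound on $\lambda$.* The trigonometric polynomials of degree at most $f=CR/\sigma$ form a space of dimension $\asymp f^2$. It contains a $v$ with $\|Av\|=1$ and $\xi(v)\ge c\sigma f$, and this $v$ satisfies $\mathrm{TV}(v)\le Cf^{1+\beta}$. Take $x=x_\lambda+v$ in (21). If the constant in $f$ is large, we get
$$\lambda\ge c\sigma(\sigma/R)^\beta.\tag{22}$$

*Step 2: an upper bound on $\Phi(x_\lambda)$.* For $\Lambda a\le\delta\le1/4$, test $\partial_2Tx_\lambda$ against a smooth function of $y_2$, bounded by one, that equals $n_2$ for $|t|\le\delta/2$ and vanishes for $|t|\ge\delta$. This gives
$$|\partial_2Tx_\lambda|(\{|t|<\delta\})\ge2-CR\delta^{-1/2-\beta}.\tag{23}$$
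Put $E=\mathrm{TV}(x_\lambda)-2+C'R$ and $P=|\partial_1Th|(\Omega)$. For large $C'$, (23) gives $E\ge\mathrm{TV}(Tx_\lambda)-|\partial_2Tx_\lambda|(\Omega)\ge0$. Since $\mathrm{TV}(u)^2\ge|\partial_1u|(\Omega)^2+|\partial_2u|(\Omega)^2$, we have $P^2\le2E(2+E)$. Also by (23),
$$|DTh|(\{|t|\ge\delta\})\le E+CR\delta^{-1/2-\beta}.\tag{24}$$

For dyadic $\delta$, let $\Sigma_\delta$ be the $\ell^1$ norm of the Haar coefficients of $Th$ on squares of side $\delta$. Their $\ell^2$ norm is at most $CR\delta^{-\beta}$, by Lemma 1(a) and duality. Put $\bar\delta=\max(\delta,\Lambda a)$. Then
$$\Sigma_\delta\le C\min\big\{1+E,\;R\delta^{-1-\beta},\;E+R\bar\delta^{1/2}\delta^{-1-\beta}\big\}.$$
The last bound uses the $\ell^2$ estimate on the $O(\bar\delta/\delta^2)$ squares that meet $\{|t|<\bar\delta\}$, and (24) on the others. Hence $\Sigma_\delta\le C(\Sigma'_\delta+\Sigma''_\delta)$, where
$$\Sigma'_\delta=\min(E,R\delta^{-1-\beta}),\qquad\Sigma''_\delta=1_{\{E\le1\}}\min(1,R\bar\delta^{1/2}\delta^{-1-\beta}).$$
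From the definitions, $V(\delta)\Sigma''_\delta\lessapprox K(R)$ and $\sqrt{\delta V(\delta)}\,\Sigma''_\delta\lessapprox R$.

In each row of squares, apply a further one-dimensional Haar transform to the wavelets that do not oscillate in $y_1$. Level $\delta$ then has a basis of two kinds of function.

- Those of dyadic length $\ell\ge\delta$ that oscillate in $y_1$. For each $\ell$, their coefficients have $\ell^1$ norm at most $C\min(\sqrt{\ell/\delta}\,P,\sqrt{\delta/\ell}\,\Sigma_\delta)\le C\min(\Sigma_\delta,\sqrt{P\Sigma_\delta})$.
- Those independent of $y_1$. Their coefficients have $\ell^1$ norm at most $\sqrt\delta\,\Sigma_\delta$.

In (G), frequencies above $\Lambda/a$ contribute negligibly to $\xi(h)$ and are discarded. All these basis functions are supported in $\delta$-thin sets. As in (15), a union bound shows that their noise coefficients are at most $C\sigma\sqrt{V(\Lambda\delta)\log(1/(\sigma\delta))}$. Levels finer than a large power of $\sigma$ are therefore negligible. Summing the others gives, up to a negligible term,
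$$\xi(h)\lessapprox\sigma\max_\delta\delta^\beta\Sigma'_\delta+\sigma\sqrt{K(R)}\,E^{1/4}+\sigma R .$$

In (P), split the maximum at $\delta=\sigma/(R\Lambda^{C''})$ with $C''$ large. By (22), the first term, including its logarithmic factor, is at most $\lambda E/4+\Lambda^CR^2$. In (G), the same holds provided $\lambda\ge\Lambda^{C''}\sigma$, which we assume until Step 4. The negligible term is at most $\lambda E/4+R^2$. Maximizing over $E$ yields
$$\Phi(x_\lambda)\lessapprox\big(\sigma^4K(R)^2/\lambda\big)^{1/3}+R^2+\lambda R.\tag{25}$$

*Step 3: better competitors.* Suppose $\lambda\ge R_1$. Then $x=(1-c\min(1,\lambda))x_0$ has $\Phi(x)\ge c\min(\lambda,\lambda^2)$. This exceeds the right side of (25) by a positive power of $1/\sigma$, a contradiction.

Suppose $\lambda<R_1$. Define $\ell,\delta$ by $\ell\delta V(\delta)=\sigma^2$ and $\lambda\delta^2=\sigma^2\ell$, and put $R_\lambda^2=\delta V(\delta)$. The hypotheses of Lemma 5 hold. In (P), $\delta\le\ell$ is equivalent to $\lambda\ge\sigma^{1+\beta/(1+\beta)}$, which follows from (22). In (G), $\ell=\sqrt{\lambda a}$ and $\delta=\sigma(a/\lambda)^{1/4}$, so $\delta\le a\le\ell$. In both cases $\sigma^4K(R_\lambda)^2=\lambda R_\lambda^6$, whence $R_\lambda\ge R_1$ and $\ell=\sigma^2/R_\lambda^2\to0$.

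Apply (20) with length $\ell$ and height $\eta\delta$, for a small constant $\eta$. With $\gamma=\frac12+\beta$ in (P) and $\gamma=1$ in (G),
$$\Phi(x_0+g)\ge(c\eta^\gamma-C\eta^{2\gamma}-C\eta^2)R_\lambda^2\ge c'R_\lambda^2 .$$
The first term in (25) equals $R_\lambda^2(K(R)/K(R_\lambda))^{2/3}$. All three terms are therefore at most $\sigma^cR_\lambda^2$, again a contradiction.

*Step 4: case (G) with $c\sigma\le\lambda\le\Lambda^{C''}\sigma$.* Here we modify $x_\lambda$ only near the edges. Discarding high frequencies gives $\xi(h)\le1$ up to a negligible term. So $\Phi(x_\lambda)\ge0$ implies $\mathrm{TV}(h)\le C/\sigma$, and we may drop negligible terms.

Put $w=\Lambda^3a$ and $\chi=G_w1_{\{|t|\le2\Lambda w\}}$. Up to negligible errors, $\chi$ has these properties:

- $\chi=1$ for $|t|\le\Lambda w$, and $\chi=0$ for $|t|\ge3\Lambda w$.
- $|\nabla\chi(y')|\le C\Lambda\chi(y)/w$ whenever $|y-y'|\le\Lambda a$.
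- Its spectrum lies in $\{|m'|\le\Lambda/w\}$, and $\sum|\hat\chi|\le C\Lambda$.

For $|m|\le\Lambda/a$ and $|m'|\le\Lambda/w$, the symbol of $G_a$ has comparable values at $m$ and $m-m'$. Hence $\|A(\chi h)\|\lessapprox R$. Up to negligible errors, $A(\chi h)$ has frequencies below $\Lambda/a$ and is supported in $\{|t|\le4\Lambda w\}$. On this set, the corresponding projection of $W$ has norm $\lessapprox a^{-1/2}$. Thus $\xi(\chi h)\lessapprox\sigma R/\sqrt a$.

Writing $h=Ah+(h-G_ah)$, we have
$$\int|\nabla\chi||h|\le\frac{CR}{\sqrt a}+\frac{C\Lambda a}{w}\int_{|t|\ge\Lambda w/2}\chi\,d|Dh| .$$
Since $C\Lambda a/w\le1$, the product rule and (23) with $\delta=\Lambda a$ give
$$\mathrm{TV}((1-\chi)h)\le|Dx_\lambda|(\{|t|\ge\Lambda w/2\})+\frac{CR}{\sqrt a}\le\mathrm{TV}(x_\lambda)-2+\frac{CR}{\sqrt a}.$$

Take $g$ from Lemma 5 with $\ell=a$ and $\delta=a\sigma^{1/20}$, and put $x=x_0+g+(1-\chi)h$ in (21). As $R\le\sigma^{3/5}$,
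$$c\sigma^{21/20}\le\xi(g)\lessapprox(\sigma+\lambda)\frac R{\sqrt a}+R^2+\frac{R\delta}{\sqrt a}+\frac{\lambda\delta^2}{a^2}\lessapprox\sigma^{11/10}.$$
This is impossible for small $\sigma$. For every $\lambda$ we have thus shown $\mathbb E\|Ah\|^2\ge R^2/2$, which proves the theorem. □

## 8 Conclusion

For piecewise constant images with separated smooth edges, the non-separable CNC model is minimax under blur of order less than $1/2$. It is minimax up to a logarithm in data space under narrow Gaussian blur. Requiring a convex cost therefore loses at most a logarithm in these problems, whereas the TV regularizer loses a power of the noise level in the cases of Theorem 3. The analysis also yields a rule for $B$: a Gaussian filter whose width is comparable to the larger of the blur width and the attainable edge accuracy $k$.

The results concern the continuous model, and they do not cover corners, junctions or blur of order $\beta\ge1/2$. The separation from TV is proved for the data-space risk only. Extending the bounds to a fixed pixel discretization and choosing the parameters from the data remain open.
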